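# Equal-Flows and Independent Sets: A Short Proof of NP-Hardness

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Maximum-Equal-Flow problem asks for a largest integral flow in which every vertex other than the source sends the same amount on all its outgoing arcs. Srinathan, Goundan, Ashwin Kumar, Nandakumar and Pandu Rangan proved it NP-hard by a reduction from Exact Cover by 3-Sets. We give a simpler proof. For any graph on $n\ge 3$ vertices, we write down a network whose equal-flows correspond exactly to the independent sets of the graph, with flow value $n-1$ times the size of the set. The only outside result needed is Cook's theorem. Combined with Zuckerman's theorem, the same network shows that, for fixed $0<\varepsilon<1$ and unless P = NP, the problem has no polynomial time $\delta^{1-\varepsilon}$-approximation, where $\delta$ is the out-degree of the source.

## 1 Introduction

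Consider a supplier who ships indivisible crates to a port through a system of depots and roads of limited capacity. The supplier may load its own roads as it likes, but each depot must forward the same number of crates on every road leaving it. How many crates can reach the port? Without the rule at the depots, this is the classical MAXIMUM-FLOW problem [3]. With it, this is the MAXIMUM-EQUAL-FLOW problem, which Srinathan et al. introduced and proved NP-hard [10, Theorem 13].

Their proof, the only earlier one that we know, starts from EXACT COVER BY 3-SETS (X3C). It shows that a flow of the target value saturates every arc into the sink, extracts a family of triples, proves the triples disjoint, and then treats the converse separately. It also rests on the NP-completeness of X3C. The standard proof of that fact passes from SAT through 3-SAT and 3-DIMENSIONAL MATCHING, and needs truth-setting, satisfaction-testing and garbage-collection gadgets [4].

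In this work, we remove both the saturation argument and that chain of reductions. Informally, we give the network a node for *every* pair of vertices of a graph, adjacent or not, and record the graph in the capacities alone. All vertices of the graph then have the same out-degree, so the value of a flow simply counts the vertices it uses. The capacities say that these vertices are independent. Since INDEPENDENT SET on arbitrary graphs is one short step from SAT, we can give the whole argument from Cook's theorem onwards.

The three-layer shape of the network, and the use of an equal split as an all-or-nothing choice, come from [10]. The step from SAT is Karp's [6]. Young [11] (see also [1, Appendix A]) reduced INDEPENDENT SET on cubic graphs to a different problem, in which specified arcs must carry even flow, using a gadget for each vertex. Our contribution is the all-pairs network, which needs no gadgets and no assumption on the degrees of the graph. For the more general problem in which the input lists the sets of arcs that must carry equal flow, see Sahni [9] for NP-hardness and Meyers and Schulz [7] for inapproximability. Haese, Heller and Krumke [5] treat almost equal flows, again by reduction from X3C.

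## 2 The MAXIMUM-EQUAL-FLOW Problem

A network $N=(V,A,s,t,c)$ is a digraph $(V,A)$ with a source $s$, a sink $t$ and a positive integer capacity $c(a)$ on each arc. A *flow* gives each arc an integer $f(a)$ with $0\le f(a)\le c(a)$, so that in-flow equals out-flow at every vertex except $s$ and $t$. Its *value* is the total flow on the arcs leaving $s$. It is an *equal-flow* if, for every vertex $v\ne s$, all arcs leaving $v$ carry the same amount.

**Definition 1 (MAX-EQ-FLOW).**
*Instance:* A network $N$ and a positive integer $K$.
*Question:* Does $N$ have an equal-flow of value at least $K$?

## 3 MAX-EQ-FLOW is NP-Hard

We reduce from the following problem, whose NP-hardness is proved in Subsection 3.1.

**Definition 2 (INDEPENDENT SET).**
*Instance:* A simple graph $G=(U,E)$ and a positive integer $k$.
*Question:* Does $G$ have an independent set, that is, a set of pairwise non-adjacent vertices, of size at least $k$?

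**Theorem 1.** MAX-EQ-FLOW *is NP-hard.*

**Proof:** Let $G=(U,E)$ have $n\ge 3$ vertices; smaller instances are solved by inspection. Put $d=n-1$, and let $P\supseteq E$ be the set of all two-element subsets of $U$. The network $N_G$ has vertex set $\{s,t\}\cup U\cup P$ and arcs

$$s\to u\to p\to t\qquad\text{for all } p\in P \text{ and } u\in p.$$

The arcs $(p,t)$ with $p\in E$ have capacity $1$. Every other arc has capacity $d$.

*Claim:* The equal-flows of $N_G$ correspond one-to-one to the independent sets $I$ of $G$, and the flow corresponding to $I$ has value $d\,|I|$.

*Proof:* Each $u\in U$ has $d$ outgoing arcs, and each $p\in P$ has one. So the equal-flow condition says just that each $u$ sends a common integer $x_u\ge 0$ on its outgoing arcs. Conservation then holds exactly when

$$f(s,u)=d\,x_u\qquad\text{and}\qquad f(\{u,v\},t)=x_u+x_v .$$

The capacities of the source arcs say that every $x_u$ is $0$ or $1$. Given this, the other arcs of capacity $d$ carry at most $2\le d$, and the arcs of capacity $1$ say that $x_u+x_v\le 1$ for every edge $\{u,v\}$. Thus $x$ defines an equal-flow iff it is the indicator vector of an independent set $I$. The value is $\sum_u d\,x_u=d\,|I|$.

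Hence $G$ has an independent set of size at least $k$ iff $N_G$ has an equal-flow of value at least $dk$. The instance $(N_G,dk)$ can be written down in polynomial time. □

### 3.1 The Step from Satisfiability

Cook's theorem [2] states that deciding the satisfiability of a Boolean formula in conjunctive normal form is NP-complete. For completeness, we recall Karp's reduction from this problem.

**Observation 2 (Karp [6]).** INDEPENDENT SET *is NP-hard.*

**Proof:** Given clauses $C_1,\dots,C_k$, take a vertex for each occurrence of a literal. Join two occurrences if they lie in the same clause or are negations of each other. An independent set of size $k$ is then precisely a choice of one literal from each clause, with no two of them contradictory. Such a choice exists iff the formula is satisfiable. □

This completes the proof of Theorem 1 from Cook's theorem. The two corollaries below each use one further published result, and Theorem 1 depends on neither.

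### 3.2 Bounded Capacities and Degrees

The networks built in [10] have small capacities and out-degrees. These restrictions are not part of the theorem stated there, but our Claim recovers them as well.

**Corollary 1.** MAX-EQ-FLOW *is NP-hard on acyclic networks in which every path from $s$ to $t$ has three arcs, every capacity is $1$ or $3$, and every vertex other than $s$ has out-degree at most $3$.*

**Proof:** The proof of the Claim uses only that $P$ is a set of pairs containing $E$, and that each vertex lies in exactly $d\ge 2$ of these pairs. For a $3$-regular graph we may therefore take $P=E$ and $d=3$. INDEPENDENT SET is NP-hard on $3$-regular graphs [8]. □

In this special case, the digraph is the one that [10] associates with a family of triples, here the three edges at each vertex.

## 4 Approximating the MAX-EQ-FLOW

The approximation ratio stated in [10, Corollary 3] contains a factor $\delta+1$, where $\delta$ is the out-degree of the source. Because the Claim preserves the value of every solution up to scaling, it gives a lower bound in terms of the same parameter.

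We use Zuckerman's theorem [12]: for every $\varepsilon>0$, it is NP-hard to approximate the maximum clique of an $n$-vertex graph within a factor $n^{1-\varepsilon}$. Taking complements, the same holds for the maximum independent set.

**Corollary 2.** *Fix $0<\varepsilon<1$. Unless* P = NP, *no polynomial time algorithm always finds an equal-flow of value at least $m^*/\delta^{1-\varepsilon}$, where $m^*$ is the maximum value of an equal-flow. This holds even for acyclic networks in which every path from $s$ to $t$ has three arcs.*

**Proof:** Let $G$ have $n\ge3$ vertices, and let $\alpha$ be the size of its largest independent set. In the network $N_G$ of Theorem 1, we have $\delta=n$ and $m^*=(n-1)\alpha$. By the Claim, the vertices of $U$ used by such a flow form an independent set of size at least $\alpha/n^{1-\varepsilon}$. Zuckerman's theorem then gives P = NP. □

## 5 Conclusion

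For a graph $G$ on $n\ge3$ vertices, the maximum equal-flow in $N_G$ is $n-1$ times the independence number of $G$. The digraph of $N_G$ depends only on $n$, and the edges of $G$ appear only as unit capacities at the sink. The NP-hardness of MAXIMUM-EQUAL-FLOW follows from this identity, with no need for the hardness of exact cover or three-dimensional matching.
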